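# Robust Vehicle Routing and the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertsimas and Sim showed that budgeted cost uncertainty preserves the approximation ratio of a 0–1 problem, and remarked that their argument does not cover guarantees that rest on the triangle inequality. We ask whether constant-factor approximability survives nonetheless, when the nominal and the worst-case costs are both metric. For capacitated vehicle routing (one depot, an unlimited fleet, every customer visited exactly once) we show that it does not. The nominal problem has a constant-factor approximation, but the robust counterpart is NP-hard to approximate within any constant. For any fixed number of capacity constraints per vehicle, we give a deterministic $O(\log n/\log\log n)$-approximation, where $n$ is the number of customers. Unless $NP\subseteq DTIME(n^{O(\log\log n)})$, this is optimal up to a constant factor for two or more capacity constraints, such as weight and volume. For a single capacity constraint we prove, under the same assumption, a lower bound of $\Omega(\sqrt{\log n/\log\log n})$.

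## 1 Introduction

Budgeted uncertainty is widely used because it appears to cost little in tractability. In the model of Bertsimas and Sim [4], each cost coefficient lies in an interval $[c_j,c_j+d_j]$, and at most $\Gamma$ coefficients leave their nominal values. They reduce the robust counterpart of a 0–1 problem to nominal problems with costs $c_j+\max(d_j-\theta,0)$, and conclude that an $\alpha$-approximable problem stays $\alpha$-approximable.

This conclusion needs an algorithm that handles the modified costs. In the remark after their Theorem 4, Bertsimas and Sim observe that these costs may violate the triangle inequality. Their leading example of uncertain costs, however, is vehicle routing, whose approximation guarantees depend on that inequality. The remark leaves open whether only the reduction fails, or whether the robust problem is really harder to approximate.

Nominal metric vehicle routing has a $7/2$-approximation, due to Altinkemer and Gavish [1], who build on Haimovich and Rinnooy Kan [13]. For improvements see [5, 21, 22]. Work on robust vehicle routing has concentrated on formulations and exact methods, as in [12, 15]. Constant factors are known for the traveling salesman problem under minimax regret [11] and under the bottleneck objective. The latter is the case $c=0$, $\Gamma=1$ of the budgeted model, and its best possible ratio is 2 unless $P=NP$ [17]. We are not aware of an earlier approximation guarantee, or of a superconstant lower bound, for metric vehicle routing with budgeted costs.

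We show that the robust problem is harder, and measure by how much. With $n$ customers and a fixed number $k$ of capacity constraints, in the model of Section 2, our results are:

**(a)** The robust problem has a deterministic polynomial time $O(\log n/\log\log n)$-approximation.

**(b)** In the classical case $k=1$, no constant ratio is possible unless $P=NP$. The ratio must be $\Omega(\sqrt{\log n/\log\log n})$ unless $NP\subseteq DTIME(n^{O(\log\log n)})$.

**(c)** For $k\ge2$, the ratio must be $\Omega(\log n/\log\log n)$ under the latter assumption, which matches (a).

The lower bounds hold for every fixed $\Gamma\geq1$, with deviations proportional to the nominal costs. The factor of proportionality grows with $n$. For $k=1$ our upper and lower bounds do not match.

The source of the difficulty is that a robust route avoids long legs. A vehicle bound for a distant customer must therefore serve other customers on the way. Vehicles compete for these intermediate customers, and a nearly full vehicle can use only the light ones.

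This leads to a congestion problem in which all paths share a sink and have nested permissions to use edges. Shepherd and Vetta [20] proved hardness for maximizing the number of such paths within the capacities. We need a gap that survives a large violation of the capacities. Our construction uses the nested intervals with which Chuzhoy and Naor [9] obtained $\Omega(\log\log n)$ hardness for machine scheduling; see [8] for a related bound on priority Steiner trees. We combine them with large groups of identical requests, too numerous to escape from their intended routes, and with expanders that keep the instance small.

**Structure of the paper.** Section 2 gives the model and a substitute for the triangle inequality. Section 3 presents the algorithm. Section 4 proves hardness for two congestion problems, and Section 5 transfers it to vehicle routing. Section 6 concludes.

## 2 Robust Formulation of Vehicle Routing Problems

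There are a depot $0$, a set $N$ of $n$ customers, and $k$ resources. Customer $v$ has a demand $q_v\in[0,1]^k$, and we set $q_0=0$. A *route* starts at the depot, visits distinct customers of total demand at most 1 in each resource, and returns. A feasible solution is any collection of routes that visits every customer exactly once.

We identify a solution with the incidence vector $x$ of its directed arcs, which we call *legs*. Let $X$ be the set of these 0–1 vectors.

**Model of Data Uncertainty:** The cost of arc $a$ lies in $[c_a,c_a+d_a]$, where $c,d\ge0$. Both $c$ and $c+d$ are metrics on $N\cup\{0\}$. Metrics are symmetric, and distinct customers may be at distance zero. All data are rational.

For an integer $\Gamma\ge1$, the robust problem is

$$Z^*=\min_{x\in X}R(x),\qquad R(x)=c'x+\max_{|S|\le\Gamma}\sum_{a\in S}d_ax_a.\tag{1}$$

The proof of Theorem 3 in [4] shows that, for every 0–1 vector $x$,

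$$R(x)=\min_{\theta\ge0}\Big(\Gamma\theta+\sum_a\big(c_a+\max(d_a-\theta,0)\big)x_a\Big),\tag{2}$$

and that the minimum is attained at $0$ or at some $d_a$.

### 2.1 Shortcuts

For fixed $\theta\geq 0$ and an integer $t\ge1$, define

$$w^t_a=c_a+\max(d_a-t\theta,0)=\max(c_a,\ c_a+d_a-t\theta).$$

These weights are symmetric and nonincreasing in $t$. By (2),

$$R(x)\le t\Gamma\theta+w^t(x).\tag{3}$$

We next show that shortcuts are possible at the price of increasing $t$. Raising the threshold in this way is standard in ordered clustering [6]. Part (b) uses the construction of Sekanina [19], as in [3].

**Theorem 1** **(a)** *For any points $u_0,\dots,u_p$ with $p\le s$,*
$$w^{st}(u_0,u_p)\le\sum_{i=1}^pw^t(u_{i-1},u_i).$$

**(b)** *Given a tree $T$ on at least two points, we can find in polynomial time a tour of these points of $w^{3t}$-weight at most $2w^t(T)$.*

**Proof :** (a) The right-hand side is at least $c(u_0,u_p)$, by the triangle inequality for $c$. It is at least $(c+d)(u_0,u_p)-pt\theta$, by the triangle inequality for $c+d$.

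(b) For any edge $uv$ of $T$ we construct an ordering of the points from $u$ to $v$ with two properties. Consecutive points are at most three tree edges apart. The tree paths between them, together with the closing edge $vu$, use every edge exactly twice.

Delete $uv$. By induction, order the component of $u$ from $u$ to a neighbor $u'$, and the component of $v$ from a neighbor $v'$ to $v$. For a singleton component take $u'=u$ or $v'=v$. The concatenation has both properties, since the path $u',u,v,v'$ takes over the two closing edges. Now apply (a). ■

**Remark :** For the traveling salesman problem, apply (b) to a minimum $w^1$-spanning tree for each candidate $\theta$. By (2) and (3), this gives a robust 3-approximation. The superconstant lower bounds below therefore depend on the capacities.

## 3 A Robust Approximation Algorithm

In this section, we group the customers into clusters and connect each cluster to the depot through customers that its vehicle can afford to serve. The connections may overlap, so we then distribute the shared customers among the vehicles. We use tour partitioning [13], filtering [16], derandomized rounding [18], and the shortcutting by Hall's theorem of An, Kleinberg and Shmoys [2].

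Write $|q_v|=\max_iq_{vi}$. A customer is *large* if $|q_v|>1/4$, and *small* otherwise. Let $\lambda\ge2$ be the least integer with

$$\lambda^\lambda\ge2n\cdot3^{8k\lambda},$$

and let $\mu=2\lambda+3$. For fixed $k$ we have $\mu=O(\log n/\log\log n)$.

**Algorithm C**

Perform the following steps for each $\theta\in\{0\}\cup\{d_a\}$, and return the solution of least robust cost.

1. If there are small customers, find a minimum $w^{4k}$-spanning tree on them and the depot, and turn it into a tour by Theorem 1(b). Follow the tour from the depot, closing a segment whenever its sum of $|q_v|$ exceeds $1/4$. Call the final unclosed part, if any, the *remainder*. The *clusters* are the closed segments and the individual large customers. For a cluster $S$, put $r_{Si}=1-\sum_{v\in S}q_{vi}$.

2. Solve the following linear program. Each $f^S$ is a nonnegative unit flow to the depot. Its supply may be divided freely among the members of $S$, and it uses no arc leaving the depot.
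$$
\begin{aligned}
z=\text{minimize}\quad&\sum_S\sum_aw^1_af^S_a\\
\text{subject to}\quad&\sum_{(u,v)}q_{vi}f^S_{uv}\le2r_{Si}&&\forall S,\ i\\
&\sum_S\sum_uf^S_{uv}\le4k&&\forall v\in N.
\end{aligned}\tag{4}
$$

3. Decompose each $f^S$ into simple paths from $S$ to the depot, discarding cycles. Call a path *admissible* if its customers after the first have total demand at most $4kr_{Si}$ in every resource $i$. Select an admissible path $P_S$ for each $S$, so that $\sum_Sw^1(P_S)\le4z$ and at most $\lambda$ paths enter any customer.

4. Divide the customers of $P_S$ after the first into consecutive blocks of $4k^2$. In each complete block, retain one customer minimizing
$$\rho_S(v)=\sum_{i:\,r_{Si}>0}q_{vi}/r_{Si}.$$
Retain both ends of $P_S$ as well, and skip all other points. This gives the *thinned path*.

5. For each cluster, form a closed walk. It goes from the depot backward along the thinned path, runs to one end of the cluster's segment and then to the other, and returns to the depot through its entry point and the thinned path. A large customer counts as a one-point segment. For the remainder, walk backward along the tour from the depot to its first customer, and return.

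6. Divide the customer visits of each walk into consecutive blocks of $\mu$. Keep exactly one visit of each customer overall, in such a way that every complete block contains a kept visit. Skip all other customer visits, and discard empty routes.

**Theorem 2** *For fixed $k$, Algorithm C can be implemented in deterministic polynomial time. It returns $x\in X$ with*
$$R(x)\le24k^2\mu Z^*=O\Big(\frac{\log n}{\log\log n}\Big)Z^*.$$

**Proof :** Let $x^*$ be optimal for (1). Fix $\theta$, and let $W=w^1(x^*)$.

*Step 1.* The sum of $|q_v|$ on a feasible route is at most $k$, so the route has fewer than $4k$ large customers. Skipping the large customers in $x^*$ leaves a connected graph on the small customers and the depot. By Theorem 1(a), its $w^{4k}$-weight is at most $W$. Hence the tour has $w^{12k}$-weight at most $2W$. Every closed segment has $\sum_{v\in S}|q_v|\le1/2$, and thus $r_{Si}\ge1/2$.

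*Step 2.* Let each $v\in S$ send
$$\frac{|q_v|}{\sum_{u\in S}|q_u|}\le4|q_v|$$
units forward along its route in $x^*$ to the depot. If $S$ is a large customer, the later customers on its route have total demand at most $r_{Si}$. If $S$ is a segment, the later customers on each route have total demand at most $1\le2r_{Si}$. Each leg of $x^*$ carries at most $4k$ units. Therefore (4) is feasible and $z\le4kW$.

*Step 3.* View the decomposition of $f^S$ as a probability distribution. By Markov's inequality, each resource violates admissibility with probability at most $1/(2k)$. This probability is zero if $r_{Si}=0$. Conditioning on admissibility thus at most doubles the probability of any path.

Sample the paths independently from the conditional distributions, and let $Y_v$ count those entering $v$. Then $E[Y_v]\le8k$. Since $Y_v$ is a sum of independent indicators, $E[\lambda^{Y_v}]\le e^{8k(\lambda-1)}\le3^{8k\lambda}$. Consequently
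$$\Phi=\frac1{4z}\sum_Sw^1(P_S)+\sum_{v\in N}\lambda^{Y_v-\lambda}$$
has expectation at most $1/2+1/2$. If $z=0$, all paths have weight zero and we omit the first term.

Conditional expectations of $\Phi$ can be computed exactly in polynomial time. Fixing the paths one at a time gives $\Phi\le1$, which implies both requirements of Step 3.

*Steps 4 and 5.* By admissibility, $\rho_S$ sums to at most $4k^2$ over the customers of $P_S$ after the first. It therefore sums to at most 1 over those retained. Their total demand is at most $r_{Si}$ in each resource, including the resources with $r_{Si}=0$. Thus the distinct customers of each walk fit in one vehicle. This also holds for the remainder.

Each leg of a thinned path replaces at most $8k^2$ arcs. The walks use each leg of a thinned path twice, and each leg of the tour at most twice. By Theorem 1(a), their total $w^{12k^2}$-weight is at most
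$$2(4z)+2(2W)\le36kW.$$
Each customer is visited at least once. It is visited at most $2\lambda$ times on thinned paths and three times within its own cluster or the remainder, hence at most $\mu$ times.

*Step 6.* Any $p$ complete blocks contain $p\mu$ visits, and so at least $p$ distinct customers. By Hall's theorem we can match the complete blocks to distinct customers occurring in them. Keep a visit of each matched customer in its block, and any one visit of every other customer.

The result $x$ is feasible, and each of its legs replaces at most $2\mu$ legs of a walk. Theorem 1(a) and (3) give
$$R(x)\le24k^2\mu\,\Gamma\theta+36kW\le24k^2\mu(\Gamma\theta+W).$$
By (2), $\Gamma\theta+W=Z^*$ for one of the values of $\theta$ tried. ■

## 4 Network Flows with Restricted Access

An *access network* is a connected undirected multigraph with a depot and a collection of requests. Each request has a source node and a class in $\{1,\dots,L\}$. Each edge is either public or has a class in $\{1,\dots,L\}$. We consider two rules.

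**(a) Exclusive access:** A request of class $j$ may use public edges and edges of class $j$.

**(b) Nested access:** A request of class $j$ may use public edges and edges of class at most $j$.

A *routing* assigns to every request a permitted simple path from its source to the depot. We call the network *free* if it has an edge-disjoint routing. We call it *jammed* if every routing puts at least $L$ paths on some edge. In this section, we show that these cases are hard to distinguish.

### 4.1 A Selection Problem

An *$(L,A)$-system* has $L$ disjoint groups of *questions*. Each question has its own set of between 1 and $A$ *options*. There is also a collection of *tests*, each consisting of $L$ options, one from each group. Every option lies in at most $A^L$ tests. A *selection* chooses one option for every question.

**Theorem 3** *For $L\ge2$, a Boolean formula $\varphi$ of size $m$ can be transformed in time $m^{O(\log L)}L^{O(L)}$ into an $(L,A)$-system with $A=L^{O(1)}$, such that:*

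**(a)** *If $\varphi$ is satisfiable, some selection contains at most one option of each test.*

**(b)** *Otherwise, every selection contains all options of some test.*

**Proof :** We use the proof system of Feige [10, Proposition 2.1.2 and Lemma 2.3.1]. It first transforms $\varphi$, in polynomial time, into a gap 3CNF formula in which every variable occurs five times. It uses $L$ binary words of length $t$, weight $t/2$ and pairwise distance at least $t/3$.

A random string specifies $t$ clauses and a distinguished variable in each. In each position, prover $j$ receives the clause or the variable, according to word $j$. It answers with assignments to these, satisfying the clauses received. The answer induces an assignment to the sequence of distinguished variables. Feige proves the following, for an absolute constant $\gamma>0$.

- If $\varphi$ is satisfiable, some strategies make all $L$ induced assignments agree for every random string.
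- Otherwise, for any strategies, the probability that some two agree is at most $L^22^{-\gamma t}$.

Take $t=\Theta(\log L)$, divisible by 6, so large that this bound is below 1 and the words exist. To construct them, greedily choose $L$ words of length $t/2$ and distance at least $t/6$, and append to each its complement.

Group $j$ consists of the questions to prover $j$, and their options are the possible answers. Create a test for every random string and every $L$-tuple of answers to its questions whose induced assignments are pairwise different. Statements (a) and (b) follow.

Let $A=5^t$. A question has at most $4^t$ answers and arises from at most $5^t$ random strings. Hence an option lies in at most $A^L$ tests. There are $m^{O(t)}$ random strings, which gives the time bound. ■

### 4.2 Exclusive Access

Here one edge per test suffices, in the spirit of the hardness proof for vector scheduling in [7].

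**Theorem 4** *In time $m^{O(\log L)}L^{O(L)}$ we can construct a network with exclusive access that is free if $\varphi$ is satisfiable, and jammed otherwise.*

**Proof :** Create a public edge, with two new endpoints, for each test. For each question of group $j$, create a source with one request of class $j$. For each of its options, use new edges of class $j$ to connect in series the source, the edges of all tests containing the option, and the depot.

Each endpoint of a test edge meets exactly one edge of each class. Thus the permitted paths of a request are exactly the paths of its options. Routings correspond to selections, and Theorem 3 applies. ■

### 4.3 Nested Access

Under nested access, a request can leave its intended path along an edge of a lower class. We limit such departures by replacing each request with many copies.

**Theorem 5** *In time $m^{O(\log L)}L^{O(L^2)}$ we can construct a network with nested access that is free if $\varphi$ is satisfiable, and jammed otherwise.*

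**Proof :** Start from the system of Theorem 3.

*Parameters.* Let $\eta=1/(16A^2L)$, and let $p$ be the least integer with $(5\sqrt2/8)^p\le\eta^L$. Put
$$D=8^p,\qquad b=D(2LA^L)^2,\qquad B=4bD.$$
These numbers are $L^{O(L)}$, and $B$ is a perfect square. Let $U_j=\{1,\dots,B^{j-1}\}$ for $j=1,\dots,L$.

For every square number of vertices there is an explicit 8-regular multigraph whose nontrivial eigenvalues have absolute value at most $5\sqrt2$ (Margulis and Gabber–Galil; see [14, Theorem 8.2]). Let $H_j$ be the $p$th power of its adjacency matrix on $U_j$. This is a symmetric nonnegative integer matrix with row sums $D$. The expander mixing lemma [14, Lemma 2.5] gives, for all $I,J\subseteq U_j$,
$$\sum_{\ell\in I,\,u\in J}H_j(\ell,u)\ge D|U_j|\Big(\frac{|I|}{|U_j|}\cdot\frac{|J|}{|U_j|}-\eta^L\Big).\tag{5}$$

*Lines and windows.* For each test create a separate path of $B^L$ public edges, called its *line*. For $j=0,\dots,L$, divide the line into $B^j$ consecutive subpaths of equal length, its *$j$-pieces*. Index its $(j-1)$-pieces by $U_j$.

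Divide each $(j-1)$-piece $u$ into $D$ *windows of class $j$*, each consisting of $4b$ consecutive $j$-pieces. For every $\ell\in U_j$, give the label $\ell$ to $H_j(\ell,u)$ of these windows. Every line then has exactly $D$ windows of class $j$ with each label.

*Convoys and tracks.* For every question $\pi$ of group $j$ and every $\ell\in U_j$, create a source with $b$ requests of class $j$. We call them the *convoy* $(\pi,\ell)$.

For each option $o$ of $\pi$, the convoy has a *track*. List the windows of class $j$ and label $\ell$ on the lines of the tests containing $o$. Their number $h$ is at most $A^LD$. Let $g_0$ be the source, and create nodes $g_1,\dots,g_h$. In the $i$th window, let $y_1,\dots,y_{4b-1}$ be the successive nodes separating its $j$-pieces. Add edges of class $j$

- from $g_{i-1}$ to $y_1,y_3,\dots,y_{2b-1}$;
- from $y_2,y_4,\dots,y_{2b}$ to $g_i$.

Finally, join $g_h$ to the depot by $b$ parallel edges of class $j$.

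The network is connected and has the stated size. Every window belongs to exactly one track, because a test contains exactly one option from each group.

*The satisfiable case.* Take the selection of Theorem 3(a), and send each convoy along the track of its selected option. Its $s$th request enters every window at $y_{2s-1}$, leaves at $y_{2s}$, and takes the $s$th final edge. On any line, windows of at most one class are used, and these windows are edge-disjoint. Hence the routing is edge-disjoint.

*The unsatisfiable case.* Suppose that a routing puts fewer than $L$ paths on every edge. We first show that at least half of each convoy follows its tracks.

Fix a convoy of class $j$. Edges of lower class attach to lines only at ends of $(j-1)$-pieces, so none attaches inside a window of class $j$. A path of class $j$ can therefore leave the interior of such a window only through the window's first or last edge, or through its edges to $g_{i-1}$ and $g_i$.

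Call a path of the convoy a *stray* if it uses the first or last edge of a window on any of the convoy's tracks. The number of strays is at most
$$2L\cdot A\cdot A^LD\le b/2.$$

Any other path starts on one track and follows it to the depot. Indeed, having entered window $i$ from $g_{i-1}$, it must leave to $g_i$, because it is simple. It cannot then reenter window $i$, since both $g_{i-1}$ and $g_i$ have been visited. In each window it traverses at least one whole $j$-piece, because it enters and leaves at different nodes $y_s$.

Thus at least $b/(2A)$ paths of the convoy follow the track of a single option $o(\pi,\ell)$. No piece is contained in $L$ paths. Consequently,
$$\text{each window of this track has at least }\frac b{2AL}\text{ of its }j\text{-pieces contained in paths of class }j.\tag{6}$$

For each question $\pi$, select the option that occurs most often among the $o(\pi,\ell)$. By Theorem 3(b), some test consists entirely of selected options. Consider its line. Call a $j$-piece *loaded* if, for each $i=1,\dots,j$, it is contained in a path of class $i$. We claim that at least a fraction $\eta^j$ of the $j$-pieces are loaded.

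This is trivial for $j=0$. Assume it for $j-1$, and let $J\subseteq U_j$ index the loaded $(j-1)$-pieces. Let $o$ be the test's option from group $j$, and let $\pi$ be its question. The set $I=\{\ell:o(\pi,\ell)=o\}$ has at least $|U_j|/A$ elements. By (5), the number of windows of class $j$ that lie in a loaded $(j-1)$-piece and have a label in $I$ is at least
$$D|U_j|\Big(\frac{\eta^{j-1}}A-\eta^L\Big)\ge\frac{D|U_j|\eta^{j-1}}{2A}.$$
By (6), each contains at least $b/(2AL)$ loaded $j$-pieces. The number of $j$-pieces on the line is $4bD|U_j|$. The loaded fraction is therefore at least $\eta^{j-1}/(16A^2L)=\eta^j$, as claimed.

For $j=L$ we obtain an edge used by paths of all $L$ classes, a contradiction. ■

## 5 Hardness of Robust Vehicle Routing

We next show that the spare capacity of a vehicle can enforce either access rule.

**Theorem 6** *Given an access network with $L\geq2$ classes and an integer $\Gamma\ge1$, we can construct an instance of Problem (1), in time polynomial in $L$, $\Gamma$ and the size of the network, such that:*

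**(a)** *It has $k=1$ for nested access and $k=2$ for exclusive access, and $d=2nc$.*

**(b)** *If the network is free, then $Z^*\le16\Gamma$.*

**(c)** *If the network is jammed, then $Z^*>\Gamma L/2$.*

**Proof :** We first build a basic instance. Subdivide each edge by $4L$ new nodes, and place at each a customer, called a *stone*. For each request, place a *heavy* customer at its source. Let $d$ be the shortest path distance in the subdivided graph, with unit lengths.

Let $M$ be one more than the number of stones, and let $Q=2M^{L+1}$. We state the demands for capacity $Q$ in each resource; division by $Q$ gives the form of Section 2.

| Customer | Resource 1 | Resource 2 (exclusive access only) |
|---|---|---|
| Stone on a public edge | $1$ | $1$ |
| Stone on an edge of class $i$ | $M^i$ | $M^{L+1-i}$ |
| Heavy customer of class $j$ | $Q-M^{j+1}+1$ | $Q-M^{L+2-j}+1$ |

Three facts follow directly. No two heavy customers fit in one vehicle. All stones together fit in one vehicle. A heavy customer fits together with all stones on the edges permitted to its request, but with no stone on a forbidden edge.

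Suppose that the network is free. Number the stones consecutively along each edge. For every request, a vehicle follows its path from the depot to the heavy customer and back. It serves the stones numbered $0\bmod4$ on the way out and those numbered $1\bmod4$ on the way back.

One further vehicle follows a closed walk from the depot that traverses every edge twice. On the first traversal it serves the stones numbered $2\bmod4$, and on the second all stones still unassigned. The solution is feasible, and all its legs have length at most 8.

Now suppose that the network is jammed. We claim that every feasible solution has a leg longer than $L/2$. Assume otherwise. For each heavy customer, take the part of its route from that customer to the depot, and replace each leg by a shortest path. This gives a walk in the subdivided graph with a stop at least every $L/2$ steps.

Say that the walk *crosses* an original edge if it has a subwalk from one end to the other whose interior consists of stones of that edge. The crossed edges contain a simple path from the source to the depot. A crossing subwalk has length at least $4L+1$, so it has at least eight interior stops. The vehicle therefore serves at least eight stones of each crossed edge.

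It follows that every crossed edge is permitted to the request, and that at most $4L/8<L$ of these walks cross any edge. This contradicts the assumption that the network is jammed, and proves the claim.

For the final instance, join $2\Gamma$ copies of the basic instance at their depots. Let $d$ again be the shortest path distance, let $n$ be the total number of customers, and set $c=d/(2n)$.

In the free case, use the solution above in each copy. There are at most $2n$ legs, so its robust cost is at most $8+8\Gamma\le16\Gamma$.

In the jammed case, take any feasible solution and any copy. Turn each maximal run of consecutive customers of that copy into a separate route. This solves the basic instance. Since paths between copies pass through the depot, each resulting leg is no longer than some original leg incident with a customer of the copy. By the claim, every copy has a customer incident with an original leg longer than $L/2$. A leg counts for at most two copies, so there are at least $\Gamma$ such legs. Hence the robust cost exceeds $\Gamma L/2$. ■

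**Theorem 7** *There is a constant $\delta>0$ such that the following hold for Problem (1), for every fixed $\Gamma\ge1$ and even when $d=2nc$.*

**(a)** *For $k=1$, approximation within any constant factor is NP-hard.*

**(b)** *For $k=1$, there is no polynomial time $\delta\sqrt{\log n/\log\log n}$-approximation unless $NP\subseteq DTIME(n^{O(\log\log n)})$.*

**(c)** *For fixed $k\ge2$, there is no polynomial time $\delta\log n/\log\log n$-approximation unless $NP\subseteq DTIME(n^{O(\log\log n)})$.*

**Proof :** By Theorems 4, 5 and 6, an approximation within $L/32$ on the constructed instances decides whether $\varphi$ is satisfiable.

For (a), use Theorem 5 with an arbitrarily large constant $L$. The reduction then takes polynomial time.

For (b), use Theorem 5 with $L=\lceil\sqrt{\log m}\,\rceil$. For (c), use Theorem 4 with $L=\lceil\log m\rceil$, and give any further resources zero demand. In both cases the running time and $n$ are at most $m^{O(\log\log m)}$, so
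$$\frac{\log n}{\log\log n}=O(\log m).$$
For sufficiently small $\delta$, the stated ratios are therefore at most $L/32$. ■

**Remarks:**

(a) The bounds also hold for $\Gamma=\sqrt n$, the order of magnitude suggested by the probability bounds in [4]. If the basic instance has $n_0$ customers, take $\Gamma=2n_0$, so that $n=\Gamma^2$.

(b) The nominal problem has a constant ratio for every fixed $k$. Replace each demand by the scalar $|q_v|$. Every feasible route splits into at most $2k$ routes that are feasible for these scalar demands, none more expensive than the original. The algorithm of [1] then gives the ratio $7k$. Thus the loss in Theorem 7(c) is also caused by robustness.

(c) Large relative deviations are necessary for these lower bounds. If $d\le\rho c$, then $c'x\le R(x)\le(1+\rho)c'x$, and the nominal algorithm has robust ratio $7k(1+\rho)$.

## 6 Conclusions

The exception that Bertsimas and Sim noted for the triangle inequality reflects a real loss of approximability. Budgeted cost uncertainty leaves the metric traveling salesman problem approximable within a constant, but does not do so for metric vehicle routing unless $P=NP$.

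Assuming $NP\not\subseteq DTIME(n^{O(\log\log n)})$, the best ratio is $\Theta(\log n/\log\log n)$ for any fixed number $k\geq2$ of capacity constraints. For one constraint it lies between this order and its square root. We leave that gap open. We also leave open whether a constant ratio is possible for equal demands, since our reductions use demands of many different magnitudes.
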